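# An Exponential Lower Bound for Binary Segmentation in High-dimensional Quantile Regression with Time-varying Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary segmentation makes multiple change point detection fast, and its known guarantees cost only a power of the relative spacing $\delta$ between change points. We show that the cost is exponential in quantile regression with $p$ covariates when the error law may change between change points. We consider every rule that splits at the maximum of a statistic with two properties: it concentrates around some function of the average laws of the two sides, and at a single change its peak exceeds its error by a factor of order $\log n$. If $\min(p,\delta^{-2})\ge C\log n$, every such rule makes a false first split with high probability on some model with at most four change points, two active coefficients, jumps of constant size and smooth densities. Conversely, we construct a rule of this kind that finds all change points if $p\le c\log n$ or $\delta^{-2}\le c\log n/\log\log n$. The converse assumes uniform binary covariates, regular densities, bounded coefficients, fixed sparsity and jump size, and mild growth of $p$ and $1/\delta$. We also give a fixed Gaussian model on which the binary segmentation algorithm of Wang, Liu, Zhang and Liu (2025) is inconsistent. The lower bound does not apply to procedures that prune their splits or scan local windows.

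**Keywords:** Change point, Curse of dimensionality, Greedy algorithm, Minimal spacing

# 1 Introduction

A regression sampled over time can be heterogeneous in two ways: its coefficients can jump, and the law of its errors can vary. Quantile regression allows us to study the first while tolerating the second. Fix a level $\eta\in(0,1)$ and consider independent observations with

$$Q_\eta(Y_i\mid X_i)=X_i^\top\beta^{(i)},\qquad X_i\in\mathbb R^p,\quad i=1,\dots,n. \tag{1.1}$$

The vector $\beta^{(i)}$ is constant for $\tau_{j-1}<i/n\le\tau_j$, where $0=\tau_0<\dots<\tau_{K+1}=1$ and $\tau_j-\tau_{j-1}\ge\delta$. The goal is to estimate $K$ and $\tau_1,\dots,\tau_K$.

Wang et al. (2025) study (1.1) in high dimensions, with heteroscedastic errors and with change points that may differ between quantile levels. They propose a dynamic program and a faster refined binary segmentation (RBS). The signal-to-noise condition they state for RBS is stronger by a factor $\delta^{-2}$. We ask how far such a guarantee can be taken if the check loss may be replaced by any other criterion. A change at another quantile level alters the error law inside a segment at level $\eta$, so we allow such alterations throughout.

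Binary segmentation goes back to Vostrikova (1981). Its analysis has two steps: the population criterion peaks at a true change point, and the sample criterion is close to it (Venkatraman, 1992; Bai, 1997; Fryzlewicz, 2014; Leonardi and Bühlmann, 2016). For changes in a mean this permits polynomially small $\delta$, even with nonstationary noise (Cai and Zhou, 2026). With identically distributed observations in each segment, the first step follows from piecewise convexity of the gain; see, for example, Londschien et al. (2023). Criteria for regression quantiles appear in Qu (2008) and Oka and Qu (2011). Jula Vanegas et al. (2022) handle varying error laws in the univariate case by a multiscale method.

Particular criteria are known to peak at wrong places. This happens for changes in slope, and motivates the methods of Baranowski et al. (2019) and Fryzlewicz (2026). Li (2026) gives such an example for a regression scan statistic. These results leave open whether a better criterion would work. We know of no earlier lower bound that holds for all criteria of a general class.

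This paper has three main results.

First, RBS is inconsistent on a fixed Gaussian model with one active binary covariate. Its wild and seeded variants, with greedy selection, make the same false first split (Theorem 3.1).

Second, changing the criterion cannot repair this in high dimensions. Every criterion that can be estimated accurately and has a clear peak at a single change makes a false split on some model, unless

$$n\ \ge\ \exp\{c\min(p,\delta^{-2})\} \tag{1.2}$$

(Theorem 3.2). A local scan solves the same problems with a polynomial sample size.

Third, (1.2) is nearly sharp. For uniform binary covariates, regular densities, and fixed sparsity and jump size, we construct a criterion that attains it up to the constant, a factor $\log(1/\delta)$ multiplying $\delta^{-2}$, and factors polynomial in $1/\delta$ and $\log(pn)$ (Theorem 3.5).

Section 2 defines the rules and the new criterion. Section 3 states the results and Section 4 concludes. All proofs are in the Supplementary Materials.

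# 2 Methodology

Write $\rho_\eta(u)=u(\eta-1\{u\le0\})$ and $u_+=\max(u,0)$. Times $\tau$ are multiples of $1/n$, and we take $n$ divisible by 40 to avoid rounding. Constants $c,C>0$ depend at most on $\eta$ and on the constant $M\ge2$ below.

## 2.1 The Model Class

Let $\mathcal P$ be the set of laws that satisfy (1.1) and the following two assumptions.

**Assumption A.** $X_i=(1,Z_i^\top)^\top$ with $Z_i$ uniform on $\{-1,1\}^{p-1}$. The conditional density of $Y_i$ given $X_i$ is at most $M$, is $M$-Lipschitz, and is at least $1/M$ on $[-2,2]$. It may depend on $i$ and $X_i$.

**Assumption B.** All $\beta^{(i)}$ satisfy $\|\beta^{(i)}\|_1\le1$ and are supported in one set of at most $s$ coordinates. The spacings are at least $\delta$, and every jump has Euclidean norm at least $\kappa$. Here $\kappa,\delta\le1/10$.

## 2.2 General Splitting Rules

Let $P_i$ be the law of $(X_i,Y_i)$, and put

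$$\mu_\tau=\frac1n\sum_{i\le n\tau}P_i,\qquad \nu_\tau=\frac1n\sum_{i>n\tau}P_i .$$

A *criterion* is any real function $D$ of two measures, and we write $D_\tau=D(\mu_\tau,\nu_\tau)$. It may depend on all parameters of $\mathcal P$, including $n$. It need not be continuous or come from a loss.

A *rule* consists of a criterion and statistics $\widehat D_\tau$, which may be any functions of the whole ordered sample. Its first split maximizes $\widehat D_\tau$ over a fixed set $\mathcal T$ containing all times in $[\delta,1-\delta]$.

## 2.3 A New Criterion and Algorithm

Suppose the conditional quantile is constant on a set of covariate values and over a segment. Then the expected partial sums of $1\{Y_i\le y\}-\eta$ over that set are monotone along the segment, whatever the error laws do. We turn this into a strict peak by maximizing over $y$ and over sets. Define

$$c_1=\frac1{192M^4},\qquad \vartheta=(1+c_1\delta^2)^{-1/(2s)},\qquad \frac1\xi=\Big\lceil\frac{100M^2}{\kappa\delta}\Big\rceil,$$

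$$r=\min\Big\{p-1,\ s+\Big\lceil\frac{2\log\xi}{\log\vartheta}\Big\rceil\Big\}\ \le\ \min\Big\{p,\ \frac{Cs}{\delta^2}\log\frac1{\kappa\delta}\Big\}. \tag{2.1}$$

Let $\mathcal Y=\xi\mathbb Z\cap[-1,1]$. A *cell* $G$ is a subcube of $\{-1,1\}^{p-1}$ obtained by fixing $|G|\le r$ coordinates. For a function $\phi$ from the cube to $\mathcal Y$, a *move* adds $\xi$ or $-\xi$ to $\phi$ on one set $G\cap\{\phi=y_0\}$. Let $\mathcal B$ consist of the level sets of all functions obtained from zero by at most $2^r\xi^{-3}$ moves.

On a working interval $(u,v]$, for $B\in\mathcal B$, a cell $G$ and $y_0\in\mathcal Y$, set $\pi^{B,G}=\mathbb P(Z\in B\mid Z\in G)$ and

$$L^{B,G}_\tau(y)=\frac{2^{|G|}}n\sum_{nu<i\le n\tau}\mathbb E\big[1\{Z_i\in B\cap G\}(1\{Y_i\le y\}-\eta)\big], \tag{2.2}$$

$$\epsilon^{B,y_0}=\xi^2+\max_G\big(|L_v^{B,G}(y_0)|-M\xi\,\pi^{B,G}\big)_+,$$

$$H_\tau^{B,G,y_0}=\sup_{|y|\le2}\left[\left\{\frac{(|L_\tau^{B,G}(y)|-\epsilon^{B,y_0})_+}{\max(\pi^{B,G},\xi^2)}\right\}^2-2M^2(y-y_0)^2\right].$$

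The criterion is

$$D_\tau=\max_{B,G,y_0}\vartheta^{|G|}H_\tau^{B,G,y_0}. \tag{2.3}$$

On $(0,1]$ it is a function of $(\mu_\tau,\nu_\tau)$. Its estimate $\widehat D_\tau$ omits the expectation in (2.2).

---

**Algorithm 1:** Binary segmentation with criterion (2.3).

**Input:** The data, $(\eta,M,s,\delta,\kappa)$, and the initial interval $(u,v]=(0,1]$.

**Step 1:** Let $\widehat\tau$ maximize $\widehat D_\tau$ over $[u+\delta/4,v-\delta/4]$. Stop if this range is empty or the maximum is at most $10M^2\xi^2$.

**Step 2:** Record $\widehat\tau$. With $d=\lfloor n\delta/4\rfloor/n$, repeat on $(u,\widehat\tau-d]$ and $(\widehat\tau+d,v]$.

**Output:** The recorded points $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$.

---

The search in (2.3) is exhaustive. The algorithm serves to show sharpness and is not meant for computation in high dimensions.

# 3 Theoretical Properties

The lower bound covers rules with the following two properties. The absolute constant $C_0$ is that of Theorem 3.2.

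**Assumption C (accuracy).** There are $e>0$ and $\alpha\le1/4$ such that, under every law in $\mathcal P$, we have $\max_{\tau\in\mathcal T}|\widehat D_\tau-D_\tau|\le e$ with probability at least $1-\alpha$.

**Assumption D (a peak at one change).** Take any law in $\mathcal P$ with a single change point at $1/2$, identically distributed observations in each half, and $Y_i$ independent of $X_i$. Then

$$D_\tau\le\max_{\tau'\in\mathcal T}D_{\tau'}-C_0\,e\log n\qquad\text{for all }\tau\in\mathcal T\text{ with }|\tau-1/2|\ge10^{-4}.$$

For example, let $\bar\rho_b(x,y)=\rho_\eta(y-x^\top b)-\rho_\eta(y)$ and consider the check-loss criterion

$$D(\mu,\nu)=-\min_{\|b\|_1\le1}\int\bar\rho_b\,d\mu-\min_{\|b\|_1\le1}\int\bar\rho_b\,d\nu .$$

Symmetrization and contraction give Assumption C with $e=C\sqrt{\log(pn)/n}$ and $\alpha=1/n$. For the laws of Assumption D, $D_\tau$ is convex on each half and $D_0=D_1\le D_{1/2}-\kappa^2/(8M)$. So Assumption D holds once $\kappa^2\ge Ce\log n$.

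## 3.1 Results for RBS

RBS fits the Lasso, with parameter $\lambda_n$, on an interval and on both sides of each candidate split. Each side has length at least $\delta$. The split with the largest decrease in check loss is accepted if this decrease, the *gain*, exceeds $\gamma_n$. A final refinement keeps the number of splits fixed.

Let $z_i=Z_{i1}$, and let the $\varepsilon_i$ be independent normal variables with variance one and $\eta$-quantile zero, independent of the design. Consider

$$Y_i=\theta_{z_i}(i/n)+\sigma_{z_i}(i/n)\,\varepsilon_i,\qquad \theta_{-1}(\tau)=1\{\tau>\tfrac18\},\quad \theta_{1}(\tau)=1\{\tau>\tfrac78\}. \tag{3.1}$$

Here $\sigma_{-1}=\sigma$ on $(1/8,1/2]$, $\sigma_1=\sigma$ on $(1/2,7/8]$, and both equal one elsewhere. Every conditional quantile is linear in $X_i$. The change points at level $\eta$ are $1/8$ and $7/8$.

**Theorem 3.1.** (**Inconsistency of RBS**) There is a finite $\sigma$, depending only on $\eta$, with the following property. Fix $p\ge2$ and $0<\delta\le1/8$, and let $\lambda_n,\gamma_n\to0$. In model (3.1), with probability tending to one,

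(1) the first split of RBS lies in $(3/8,5/8)$;

(2) RBS reports at least three change points, both before and after refinement.

Result (1) also holds if the first split maximizes the gain over any family of intervals that contains $(0,1]$.

The last statement bears on the wild and seeded variants, whose theory is left open in Remark 3.8 of Wang et al. (2025). The formal assumptions of that paper are in a supplement that we have not consulted. Theorem 3.1 shows that its consistency results for RBS need an assumption excluding (3.1), a model that fits the framework described in its main text.

## 3.2 Results for General Rules

**Theorem 3.2.** (**Exponential lower bound**) There are absolute constants $C_0,n_0$ and a constant $M_0(\eta)$ such that the following holds. Let $n\ge n_0$, $M\ge M_0$, $s\ge2$, and

$$\min(p,\delta^{-2})\ge C_0\log n .$$

For every rule satisfying Assumptions C and D, there is a law in $\mathcal P$ with between one and four change points under which, with probability at least $1-\alpha$, every maximizer $\widehat\tau$ of $\widehat D$ satisfies

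$$\min_{1\le j\le K}|\widehat\tau-\tau_j|>\frac1{4\sqrt{C_0\log n}}\ \ge\ \frac\delta4 .$$

The jump size may be a constant, such as $\kappa=1/10$. The laws in the proof have smooth densities, depend on $O(\log n)$ covariates, and change distribution at most nine times. Assumption C is used only for these laws.

**Remark 3.3.** If each segment is identically distributed, then $\mu_\tau$ is affine between change points. The check-loss gain is then convex there and peaks at a change point. In mean regression, $\int xy\,d\mu_\tau$ is affine between change points whatever the errors do, so the least squares gain has the same property.

For quantiles, our construction represents $\mu_\tau$ by one point in the plane for each covariate value. The point moves with slope proportional to the conditional quantile and speed proportional to the conditional density. Heteroscedasticity thus gives each covariate value its own clock. We use this to place a given $\mu$ in the middle of a segment whose two ends are both lower, on average over the covariates, relative to a fixed parabola. A valid criterion must be about as large at one end as in the middle. After $O(\log n)$ repetitions, all but a fraction $n^{-2}$ of the covariate values have moved down while the criterion has barely decreased. This contradicts the peak in Assumption D. The repeated splitting resembles lamination in the calculus of variations (Müller, 1999).

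The obstruction is specific to the form of the procedure.

**Proposition 3.4.** If $n\delta\kappa^2\ge Cs\log(pn)$, a scan over local blocks has $\widehat K=K$ and $\max_j|\widehat\tau_j-\tau_j|\le\delta/4$ with probability at least $1-1/n$, under every law in $\mathcal P$.

## 3.3 Results for the New Criterion

**Theorem 3.5.** (**Consistency of Algorithm 1**) Let $r$ be as in (2.1), and suppose

$$n\ge C\,16^{r}(\kappa\delta)^{-16}\log(pn)\log^2n . \tag{3.2}$$

(1) Under every law in $\mathcal P$, Algorithm 1 has $\widehat K=K$ and $\max_j|\widehat\tau_j-\tau_j|\le\delta/4$ with probability at least $1-1/n$.

(2) If $\delta\le10^{-4}$, its first split is a rule satisfying Assumptions C and D, with $\alpha=1/n$.

Substituting (2.1) into (3.2) and comparing with Theorem 3.2 gives the threshold.

**Corollary 3.6.** Fix $s\ge2$, $\kappa$ and $M\ge M_0$. Let $n$ be large, $\log p\le\sqrt n$, and $n^{-1/100}\le\delta\le10^{-4}$. Among rules satisfying Assumptions C and D:

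(1) if $p\le c\log n$ or $\delta^{-2}\le c\log n/\log\log n$, some rule places its first split within $\delta/4$ of a change point with probability at least $1-1/n$, under every law in $\mathcal P$ with $K\ge1$;

(2) if $p\ge C_0\log n$ and $\delta^{-2}\ge C_0\log n$, every rule does so with probability at most $\alpha$ under some such law.

Table 1: Conditions on the spacing when $p=n$ and $s,\kappa$ are fixed.

| Procedure | Condition |
|---|---|
| RBS, as stated by Wang et al. (2025) under their assumptions | $\delta\gg n^{-1/5}\log n$ |
| Local scan, on $\mathcal P$ | succeeds if $\delta\ge C\log n/n$ |
| Any rule satisfying C and D, on $\mathcal P$ | fails if $\delta\le c/\sqrt{\log n}$ |
| Algorithm 1, on $\mathcal P$ | succeeds if $\delta\ge C\sqrt{\log\log n/\log n}$ |

# 4 Summary

On the class $\mathcal P$, binary segmentation with an accurate and peaked criterion needs a sample size exponential in $\min(p,\delta^{-2})$. For fixed sparsity and jump size, the exponent is sharp up to a factor $\log(1/\delta)$. A high-dimensional method that tolerates changing error laws should therefore work locally or be able to withdraw a split.

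The constants in Theorem 3.2 are large, so its content is asymptotic. Its hard models are required to be linear only at the level $\eta$, and it makes no claim about statistics that fail to concentrate around a criterion. We do not know whether the factor $s\log(1/(\kappa\delta))$ in (2.1) is necessary.

# References

Bai, J. (1997). Estimating multiple breaks one at a time. *Econometric Theory* **13** 315–352.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society: Series B* **81** 649–672.

Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. *arXiv:2608.13352*.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *The Annals of Statistics* **42** 2243–2281.

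Fryzlewicz, P. (2026). LABS: extending the scope of binary segmentation via a look-ahead device. *arXiv:2608.21122*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*.

Jula Vanegas, L., Behr, M. and Munk, A. (2022). Multiscale quantile segmentation. *Journal of the American Statistical Association* **117** 1384–1397.

Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2023). Batch multivalid conformal prediction. In *International Conference on Learning Representations*.

Leonardi, F. and Bühlmann, P. (2016). Computationally efficient change point detection for high-dimensional regression. *arXiv:1601.03704*.

Li, H. (2026). Detecting structural changes in high-dimensional multivariate regression models. *arXiv:2609.28462*.

Londschien, M., Bühlmann, P. and Kovács, S. (2023). Random forests for change point detection. *Journal of Machine Learning Research* **24**.

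Müller, S. (1999). Variational models for microstructure and phase transitions. In *Lecture Notes in Mathematics* **1713**. Springer.

Oka, T. and Qu, Z. (2011). Estimating structural changes in regression quantiles. *Journal of Econometrics* **162** 248–267.

Qu, Z. (2008). Testing for structural change in regression quantiles. *Journal of Econometrics* **146** 170–184.

Venkatraman, E. S. (1992). *Consistency Results in Multiple Change-Point Problems*. Ph.D. thesis, Stanford University.

Vostrikova, L. J. (1981). Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady* **24** 55–59.

Wang, X., Liu, B., Zhang, X. and Liu, Y. (2025). Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity. *Journal of the American Statistical Association* **120** 976–989.

# Supplementary Materials

## A Proof of Theorem 3.1

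Let $\ell_\sigma(b)=\mathbb E\{\rho_\eta(\sigma\varepsilon-b)-\rho_\eta(\sigma\varepsilon)\}$. This function is strictly convex, is positive for $b\ne0$, and is at most $b^2/\sigma$. By Jensen's inequality, the inactive covariates cannot lower the population loss. The minimal excess loss on $(u,v]$ is therefore

$$E_\sigma(u,v)=\frac12\sum_{z=\pm1}\min_{0\le b\le1}\int_u^v\ell_{\sigma_z(\tau)}\big(b-\theta_z(\tau)\big)\,d\tau .$$

The population gain is $\mathcal G_\sigma(u,\tau,v)=E_\sigma(u,v)-E_\sigma(u,\tau)-E_\sigma(\tau,v)$.

As $\sigma\to\infty$, $E_\sigma$ converges uniformly to a continuous function $E_\infty$, in which the stretches with scale $\sigma$ contribute nothing. Both terms of $E_\infty$ increase with the interval. The term $z=-1$ is positive exactly when $u<1/8$ and $v>1/2$. The term $z=1$ is positive exactly when $u<1/2$ and $v>7/8$.

Hence $\mathcal G_\infty\le E_\infty(0,1)$, with equality at $(0,1/2,1)$. Equality at any $(u,\tau,v)$ requires both terms to be positive on $(u,v]$, so $u<1/8$ and $v>7/8$. It also requires $E_\infty(u,\tau)=E_\infty(\tau,v)=0$, which forces $\tau=1/2$. By compactness, we can fix a finite $\sigma$ with

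$$\mathcal G_\sigma(0,1/2,1)>\max\{\mathcal G_\sigma(u,\tau,v):u\le\tau\le v,\ |\tau-1/2|\ge1/8\}. \tag{A.1}$$

The sums $n^{-1}\sum_{nu<i\le nv}\{\rho_\eta(Y_i-X_i^\top b)-\rho_\eta(Y_i-X_i^\top\beta^{(i)})\}$ have summands that are bounded and Lipschitz for $b$ in a compact set. They converge in probability to their population versions, uniformly in $u,v$ and such $b$. On intervals of length at least $\delta$, the limits tend to infinity uniformly as $\|b\|_2\to\infty$.

By convexity and $\lambda_n\to0$, all Lasso fits lie in one compact set with probability tending to one, and their excess losses converge uniformly to $E_\sigma$. The centering terms cancel in the gains, so the sample gains converge uniformly to $\mathcal G_\sigma$. Result (1) and its extension follow from (A.1).

For $\widehat\tau\in(3/8,5/8)$, the splits at $1/8$ and $7/8$ are admissible in the two new intervals. Their population gains are at least $E_\sigma(0,3/8)>0$ and $E_\sigma(5/8,1)>0$. Since $\gamma_n\to0$, both intervals are split again. This proves (2). ∎

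## B Proof of Theorem 3.2

Let $m=\lceil250\sqrt{\log n}\rceil$. Let $h$ be the largest multiple of $4/n$ with $mh\le10^{-3}$, and put $R=mh$. For $n\ge n_0$ we have $5\cdot10^{-4}\le R\le10^{-3}$. Choose $C_0$ so that $C_0\log n\ge(2000m)^2$. Then

$$h\ge(C_0\log n)^{-1/2}\ge\delta,\qquad p>m^2,\qquad \Delta:=C_0e\log n>(2m^2+9)e. \tag{B.1}$$

### B.1 States and routes

Fix a smooth symmetric density $g$ supported in $[-3,3]$ and equal to $1/5$ on $[-2,2]$. For $J\in[10^{-5},10^5]$ and $|q|\le10$, put $w=10^{-5}\min(\eta,1-\eta)J$ and

$$f_{J,q}(y)=\Big\{\eta-w\Big(\frac12+\frac{\kappa q}5\Big)\Big\}g(y+6)+wg(y)+\Big\{1-\eta-w\Big(\frac12-\frac{\kappa q}5\Big)\Big\}g(y-6).$$

This is a density whose distribution function equals $\eta+w(y-\kappa q)/5$ on $[-2,2]$. Its $\eta$-quantile is $\kappa q$, and it satisfies Assumption A for $M\ge M_0(\eta)$. It is an affine function of $(J,Jq)$.

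A *state* is a triple $(\tau;A,S)$, where $\tau$ is a time and $A,S$ are real functions of $z\in\{-1,1\}^{p-1}$. A *route* is a piecewise linear path of states from $(0;0,0)$ to $(1;1,0)$. On each piece it has a *speed* $J(z)=dA/d\tau$ and a *slope* $q(z)=dS/dA$. We give the observations of that piece the conditional density $f_{J(z),q(z)}$.

By affinity, the state at time $\tau$ determines $\mu_\tau$. All routes end in the same state, so it also determines $\nu_\tau$. We may therefore write $D(v)$ for the criterion at a state $v$, whichever route passes through it.

A *corner* is a time at which the slope function changes. Every route below has the following properties:

- The speeds lie in $[10^{-5},10^5]$.
- The slopes have the form $q_0+q_1z_j$, with one index $j$ and $|q_0|+|q_1|\le10$.
- There are between one and four corners, at least $h$ from each other and from $0$ and $1$.
- At each corner, $q_0$ jumps by at least one.

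Its law therefore belongs to $\mathcal P$, and its change points are its corners. A state on a route is *near* if its time is within $h/4$ of a corner.

Suppose the conclusion of the theorem fails. Then on every such route,

$$\text{each state }v\text{ with time in }\mathcal T\text{ has a near state }v'\text{ with }D(v')\ge D(v)-2e. \tag{B.2}$$

Otherwise, on the event of Assumption C, every maximizer of $\widehat D$ would be more than $h/4$ from every corner, which is the conclusion.

We also use a two-point bound. If two laws in $\mathcal P$ are at total variation distance less than $1/2$, their accuracy events intersect because $\alpha\le1/4$. Hence

$$\text{their values of }D_\tau\text{ differ by at most }2e\text{ for each }\tau\in\mathcal T. \tag{B.3}$$

### B.2 States with a small criterion

The *mirror image* of $(\tau;A,S)$ is $(1-\tau;1-A,S)$. Steps 1 and 2 also hold for mirror images, by the same argument.

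**Step 1 (triangles).** For $q\in[0.99,1]$, let $T_q$ be the route with speed one, slope $q$ up to time $1/2$, and slope $-q$ afterwards. Let $D^*$ be the supremum of $D$ over the near states of all $T_q$. It is finite by (B.3), since these laws form a compact family in total variation. Assumption D and (B.2) give

$$D(\tau;\tau,q\tau)\le D^*+2e-\Delta\qquad(0.1\le\tau\le\tfrac12-\tfrac R4,\ \ 0.99\le q\le1). \tag{B.4}$$

**Step 2 (rays).** Consider $v=(\tau;A,qA)$, where $|\tau-0.1|\le h/4$, $q\in[0.999,1]$ is a constant, and $0.09\le A(z)\le1/2-3R/4$ for all $z$. Put $t=1/2-R/2$.

Take the route from the origin through $v$, then $(t-h/4;\,t-h/4,\,q(t-h/4))$, then $(t;t,qt)$, and then to the end. On its second piece, $A$ increases by at least $R/8$. Its only corner is $t$, and all its near states have the form in (B.4). By (B.2),

$$D(v)\le D^*+4e-\Delta .$$

**Step 3 (inner states).** Call $v=(\tau;A,S)$ *inner* if $0.15\le\tau\le0.85$ and

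$$0.1\le S(z)\le\min\{A(z),1-A(z)\}-R\qquad\text{for all }z. \tag{B.5}$$

Take the route through

$$(0.1;S,S),\quad \big(0.1+\tfrac h4;(1+2.5h)S,S\big),\quad v,\quad \big(0.9-\tfrac h4;1-(1+2.5h)S,S\big),\quad(0.9;1-S,S).$$

Its slopes are $1,0,-1$. On each of the two pieces next to $v$, $A$ increases by at least $R/2$.

The near states at the first corner are $(t;\,10tS,\,\min(10t,1)S)$ with $|t-0.1|\le h/4$. These are rays as in Step 2. The near states at the second corner are their mirror images. Thus

$$D(v)\le D^*+6e-\Delta\qquad\text{for every inner state }v. \tag{B.6}$$

**Step 4 (connectors).** Call $v=(\tau;A,S)$ *central* if $|\tau-1/2|\le0.002$ and, for all $z$, $|A-1/2|\le0.002$ and $|S-1/2|\le0.1$. Put $A_1=A-(S-A/2)/9.5$, so that $0.015\le A-A_1\le0.038$.

The *left connector* of $v$ runs from the origin through

$$(0.2;A_1,A_1/2)\qquad\text{and}\qquad(\tau-h/4;\,A-h/4,\,S-10h/4)$$

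to $v$. Its slopes are $1/2$ and then $10$, and its last piece has speed one. The *right connector* is the mirror construction. It leaves $v$ with speed one and slope $-10$, and has slope $-1/2$ after time $0.8$.

The near states at times around $0.2$ and $0.8$ have $0.22\le S\le0.25$ and $|A-1/2|\le0.05$. They are therefore inner.

### B.3 A descent that preserves the criterion

Put $\Gamma=3/R$, so that $\Gamma h^2=3R/m^2$, and set $z_0=0$. We construct states

$$v_j=(\tfrac12+u_j;\ \tfrac12+a_j,\ S_j),\qquad a_j=u_j-hz_j/4,$$

where $u_j$ is a number, $S_j$ depends only on $z_1,\dots,z_j$, and

$$D(v_j)\ge D^*-(2j+1)e. \tag{B.7}$$

Let $v_0$ be a near state of some $T_q$ with $D(v_0)\ge D^*-e$. Each step also produces a number $o_j\in[0,h/4]$. We stop at the first index $N$ for which

$$|u_N|\ge R,\qquad\text{or}\qquad o_1+\dots+o_N\ge R,\qquad\text{or}\qquad N=m^2. \tag{B.8}$$

**Step 5 (one step).** Given $v_j$ with $j<N$, define the slope

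$$q(z)=-2\Gamma u_j+13\Gamma h\,z_{j+1}.$$

The absolute values of its two coefficients sum to at most $6+39/m\le7$. Let $v(\lambda)$ be the state with time $1/2+u_j+\lambda h$, with

$$A=\tfrac12+u_j+\lambda h-hz_{j+1}/4,$$

and with $(A,S)$ on the line of slope $q(z)$ through $v_j$. We check in Step 6 that $v(\pm1)$ are central.

Take the route made of the left connector of $v(-1)$, the path through $v(-3/4)$, $v_j$, $v(3/4)$, $v(1)$, and the right connector of $v(1)$. Between $v(-1)$ and $v(1)$, the slope is $q$ and the speeds lie in $[1/3,5/3]$. The route has four corners, and $v_j$ is not at one of them.

By (B.2), some near state has criterion at least $D^*-(2j+3)e$. By (B.1) and (B.6), it is not inner. So it is within time $h/4$ of $v(-1)$ or $v(1)$. Call it $v_{j+1}$; it satisfies (B.7).

This state has the same time and the same $A$ as $v(\lambda)$, for a number $\lambda=\lambda_{j+1}$ with $3/4\le|\lambda|\le5/4$. Put $o_{j+1}=(|\lambda|-1)_+h$. Its $S$ is that of $v(\lambda)$ minus

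$$l_{j+1}=\{10+\operatorname{sgn}(\lambda)q\}\,o_{j+1}\ \in\ [3o_{j+1},17o_{j+1}].$$

**Step 6 (the drift).** Let $\Phi_j=S_j+\Gamma a_j^2$. Since $|u_0|\le h/4$ and $S_0\le1/2-|u_0|$, we have $0.494\le\Phi_0\le1/2$. Using $a_{j+1}-a_j=h(\lambda-z_{j+1}/4+z_j/4)$ and $z_{j+1}^2=1$, we obtain

$$\Phi_{j+1}-\Phi_j=\zeta_{j+1}-d_{j+1}-l_{j+1},$$

where

$$\zeta_{j+1}=13\Gamma h^2z_{j+1}\Big(\lambda+\frac{z_j}4\Big),\qquad d_{j+1}=\Gamma h^2\Big\{\frac{13}4-\Big(\lambda-\frac{z_{j+1}}4\Big)^2+\frac{z_j^2}{16}\Big\}.$$

For every $z$,

$$|\zeta_{j+1}|\le\frac{59R}{m^2},\qquad \frac{3R}{m^2}\le d_{j+1}\le\frac{10R}{m^2}.$$

Up to and including the stopping index, $|u_j|$ and $|a_j|$ are at most $1.02R$. Also $\sum l_i\le18R$ and $\Gamma a_j^2\le4R$. Hence

$$0.4<0.494-91R\le S_j\le\tfrac12+59R<0.6 .$$

These bounds hold for every admissible choice of the next $\lambda$, including $\pm1$. So all states to which we attach connectors are central.

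**Step 7 (contradiction).** Put $W=\zeta_1+\dots+\zeta_N$. In the three cases of (B.8) we have, respectively, $\Gamma a_N^2\ge2.9R$, or $\sum l_i\ge3R$, or $\sum d_i\ge3R$. In each case,

$$S_N\le\tfrac12-2.9R+W .$$

Since $|a_N|\le1.02R$, the state $v_N$ satisfies (B.5) at every $z$ with $W(z)\le R/2$.

The numbers $N$ and $\lambda_j$ were chosen from $D$ and do not depend on $z$. For uniform $Z$, the $\zeta_j$ are therefore martingale differences. Azuma's inequality gives

$$\mathbb P\{W(Z)>R/2\}\le\exp\Big(-\frac{m^2}{8\cdot59^2}\Big)\le n^{-2}.$$

On this exceptional set, replace the values of $(A,S)$ in $v_N$ by their values at one non-exceptional point. The resulting state $v'$ is central and inner.

Consider the route made of the two connectors of $v_N$, and the route made of the two connectors of $v'$. Their conditional laws agree outside the exceptional set. The two sample laws are thus within $1/n$ in total variation. By (B.7), (B.3) and (B.6),

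$$D^*-(2m^2+3)e\ \le\ D(v_N)-2e\ \le\ D(v')\ \le\ D^*+6e-\Delta .$$

This contradicts (B.1). ∎

## C Proof of Proposition 3.4

Divide the sample into blocks of length $\lfloor n\delta/20\rfloor$, discarding a final incomplete block. For a block $I$, let $\widehat\beta_I$ minimize

$$T_I(b)=\sup_{\|u\|_0\le2s}\Big|\frac1{|I|}\sum_{i\in I}\operatorname{sgn}(X_i^\top u)\big(1\{Y_i\le X_i^\top b\}-\eta\big)\Big|$$

over $s$-sparse $b$ with $\|b\|_1\le1$. By Sauer's lemma, the summands take at most $(pn)^{Cs}$ patterns as $u$ and $b$ vary. By symmetrization and Hoeffding's inequality, all the averages are within $\upsilon=C\sqrt{s\log(pn)/(n\delta)}$ of their means with probability at least $1-1/n$.

Suppose $I$ lies in a segment with coefficient $\beta$. Then $T_I(\beta)\le\upsilon$. Taking $u=b-\beta$ and using Khintchine's inequality,

$$T_I(b)\ge\mathbb E|X^\top(b-\beta)|/M-\upsilon\ge\|b-\beta\|_2/(2M)-\upsilon .$$

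So $\|\widehat\beta_I-\beta\|_2\le4M\upsilon\le\kappa/5$.

Flag a block if the estimates from its two neighbors differ by more than $\kappa/2$. Every block containing a change point is flagged, and every other flagged block is adjacent to such a block. Report one point from each run of flagged blocks. ∎

## D Proof of Theorem 3.5

Sums over time are written as integrals of step functions.

**Lemma D.1.** Let $F_t$, $t\in(u,v]$, be distribution functions whose densities satisfy the bounds of Assumption A. Fix $\epsilon\ge0$ and $|y_0|\le1$, and put

$$\ell_\tau(y)=\int_u^\tau(F_t(y)-\eta)\,dt,\qquad H_\tau=\sup_{|y|\le2}\big\{(|\ell_\tau(y)|-\epsilon)_+^2-2M^2(y-y_0)^2\big\}.$$

Suppose all $F_t$ with $t\in(a,b]$ have the same $\eta$-quantile $\theta\in[-1,1]$. If $a+d\le\tau\le b-d$, then

$$\max(H_a,H_b)\ge\Big(1+\frac{d^2}{12M^4}\Big)H_\tau .$$

*Proof.* Since $H\ge0$, we may assume $H_\tau>0$. A maximizer $y$ has $|y-y_0|\le1/(\sqrt2M)$, so it is interior. Let $\sigma$ be the sign of $\ell_\tau(y)$. Put $\psi=\sigma\ell_\tau-\epsilon$ and $g=\psi(y)$, so that $\sqrt{H_\tau}\le g\le1$.

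Choose $\zeta$ with $|\zeta|=gd/(6M^3)$ and $\zeta(y-\theta)\ge0$. Between $y$ and $y+\zeta$ we have $g/2\le\psi\le1$. There the function $\varphi=\psi^2-2M^2(\cdot-y_0)^2$ has a Lipschitz derivative, with $\varphi'(y)=0$ and $\varphi''\ge-6M^2$ almost everywhere. Hence $\varphi(y+\zeta)\ge H_\tau-3M^2\zeta^2$.

For $t\in(a,b]$, the quantity $F_t(y+\zeta)-\eta$ has one sign and absolute value at least $|\zeta|/M$. So at one endpoint $t^*\in\{a,b\}$,

$$\sigma\ell_{t^*}(y+\zeta)\ge\sigma\ell_\tau(y+\zeta)+d|\zeta|/M .$$

It follows that

$$H_{t^*}\ge H_\tau-3M^2\zeta^2+gd|\zeta|/M=H_\tau+g^2d^2/(12M^4).\qquad∎$$

Call a working interval $(u,v]$ *proper* if every change point in its interior is at least $\delta/2$ from both ends.

**Lemma D.2.** The criterion (2.3) satisfies $D_u=0$ and $D_v\le2M^2\xi^2$. If $\beta$ is constant on $(a,b]\subseteq(u,v]$ and $a+\delta/4\le\tau\le b-\delta/4$, then

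$$D_\tau\le\max\big\{\xi^2,\ (1+c_1\delta^2)^{-1/2}\max(D_a,D_b)\big\}.$$

*Proof.* We omit superscripts. Clearly $D_u=0$. By the definition of $\epsilon$,

$$(|L_v(y)|-\epsilon)_+\le\pi M(\xi+|y-y_0|),$$

which gives the bound on $D_v$. Also $|L_\tau|\le\pi$. Hence $H_\tau\le1$, and $H_\tau>0$ implies $\pi>\xi^2$.

Suppose $D_\tau>\xi^2$, and let it be attained at $(B,G,y_0,y)$. By (2.1), either $r=p-1$ or $|G|\le r-s$. So fixing the remaining coordinates in the support of $\beta$ partitions $G$ into cells $G'$.

The numbers $L^{B,G}_\tau(y)$ and $\pi^{B,G}$ are the averages of the corresponding numbers for these cells. Let $\sigma$ be the sign of $L^{B,G}_\tau(y)$, and put $g=(\sigma L^{B,G}_\tau(y)-\epsilon)/\pi^{B,G}$. Then some $G'$ satisfies

$$\sigma L_\tau^{B,G'}(y)-\epsilon\ge g\,\pi^{B,G'} .$$

For this cell, $\pi^{B,G'}\ge\xi^2$ and $H_\tau^{B,G',y_0}\ge H_\tau^{B,G,y_0}$.

The function $x^\top\beta$ is constant on $G'$. Lemma D.1 therefore applies to the laws of $Y$ given $Z\in B\cap G'$, with $\epsilon/\pi^{B,G'}$ in place of $\epsilon$ and with $d=\delta/4$. It gains a factor $1+c_1\delta^2$ at $a$ or $b$. Replacing $G$ by $G'$ multiplies the weight by at least $\vartheta^s=(1+c_1\delta^2)^{-1/2}$. ∎

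**Lemma D.3.** If a proper interval has a change point in its interior, then $D_{\tau_j}\ge40M^2\xi^2$ at some interior change point $\tau_j$.

*Proof.* We first find sets $B$ with small $\epsilon^{B,y_0}$. This is the multicalibration argument of Hébert-Johnson et al. (2018), in the quantile form of Jung et al. (2023).

Let $k(y,z)=\int_u^v\{F_t(y\mid z)-\eta\}\,dt$. This function is bounded by one and is $M$-Lipschitz in $y$, with $k(-1,z)\le0\le k(1,z)$. Define

$$\Lambda(\phi)=\mathbb E\int_0^{\phi(Z)}k(y,Z)\,dy\ \ge-1 .$$

Start from $\phi=0$. Suppose a level set $B=\{\phi=y_0\}$ and a cell $G$ satisfy $|L_v^{B,G}(y_0)|>M\xi\pi^{B,G}+\xi^2$. Move $\phi$ on $B\cap G$ against the sign of $L_v^{B,G}(y_0)$. The values stay in $\mathcal Y$, and $\Lambda$ decreases by at least

$$2^{-|G|}\big\{\xi|L_v^{B,G}(y_0)|-M\xi^2\pi^{B,G}/2\big\}>2^{-r}\xi^3 .$$

The process thus ends within $2^r\xi^{-3}$ moves. Each final level set $B=\{\phi=y_0\}$ belongs to $\mathcal B$ and has $\epsilon^{B,y_0}\le2\xi^2$.

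Choose a cell $G$ that fixes the active coordinates and on which the quantile jumps by at least $\kappa$ at an interior change point. Since $|\mathcal Y|\le3/\xi$, some final level set has $\pi^{B,G}\ge\xi/3$. On one of the two adjacent segments, the quantile on $G$ is at least $\kappa/2$ from the corresponding $y_0$.

That segment has length at least $\delta/2$ inside $(u,v]$. So $L_\tau(y_0)/\pi$ changes by at least $\kappa\delta/(4M)$ along it. At one of its ends,

$$\frac{|L_\tau(y_0)|-\epsilon}{\pi}\ge\frac{\kappa\delta}{8M}-6\xi\ge9M\xi .$$

There $D_\tau\ge81\vartheta^sM^2\xi^2\ge40M^2\xi^2$. By Lemma D.2, this end is neither $u$ nor $v$. ∎

**Completion of the proof.** Consider a proper interval and a time $\tau$ in its search range. If the interval has no interior change point, Lemma D.2 gives $D_\tau\le2M^2\xi^2$. Otherwise, if $\tau$ is at least $\delta/4$ from every interior change point, Lemmas D.2 and D.3 give

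$$D_\tau\le\max_{u<\tau_j<v}D_{\tau_j}-c\kappa^2\delta^4 . \tag{D.1}$$

There are at most $(2p)^r$ cells, and

$$\log|\mathcal B|\le C\,2^r\xi^{-3}(r+1)\log(2p/\xi).$$

Apply Hoeffding's inequality for all $B$, all $G$, all pairs of times, and all $y$ on a grid of mesh $1/n$. Monotonicity of $1\{Y_i\le y\}$ and the density bound extend the result to all $|y|\le2$. With probability at least $1-1/n$, every empirical version of (2.2) is within

$$\upsilon=C\,4^r\xi^{-2}\sqrt{\log(pn)/n}$$

of its mean. Under (3.2) we have $2\upsilon\le\xi^2$. The ratio in the definition of $H$ then has error at most $2\upsilon/\xi^2\le1$. Hence

$$|\widehat D_\tau-D_\tau|\le e:=6\upsilon/\xi^2$$

on all intervals simultaneously. For $C$ in (3.2) large enough, $e\le M^2\xi^2$, and $C_0e\log n$ is smaller than the gap in (D.1). This proves (2).

On the same event, Algorithm 1 stops on a proper interval exactly when it has no interior change point. Otherwise it records a point within $\delta/4$ of one. That change point is not interior to either new interval, and every other change point remains at least $\delta/2$ from the new ends. Both new intervals are therefore proper, and induction from $(0,1]$ proves (1). ∎
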